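# The Scale of Data Value: Small Data, Competitive Threats, and Tipping in Consumer Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marketplace can charge sellers for data that raises their revenue or that would hurt them in a rival's hands. We determine how much data either motive requires. We study price competition among any number of sellers in regular markets, where demand is smooth, prices are locally strategic complements, and the no-data equilibrium is stable and uniquely rationalizable. With participation fixed and a small data budget, the largest revenue gain and the largest threat have exact order $\sqrt\beta$ when a share $\beta$ of records is used, $I^{1/3}$ when mutual information is at most $I$, and $\varepsilon$ under $\varepsilon$-local differential privacy. These rates hold under every equilibrium selection. For exact identification, we derive the leading constant of the threat when the rejecting seller has sufficiently loyal customers and its preferred equilibrium is played. The Lipschitz condition behind the linear threat bound of Liu, Lu, and Wang (2026) therefore fails, including in their competitive Hotelling market. Finally, suppose all sellers subscribe, their no-data prices coincide, and consumers with a common privacy cost decide on disclosure before seeing prices. Once that cost is below the no-data price, disclosure is bounded away from zero in every equilibrium.

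## 1. Introduction

Marketplaces rarely give sellers a complete customer file. They offer selected audiences, such as the repeat purchasers reached through Amazon's Brand Tailored Promotions, and they can add noise to what they release. Data minimization and leakage budgets rest on the premise that a service using little information can do little to the market. This raises an operational question: *how much can a platform change competition, and charge for doing so, with very little data?*

Liu, Lu, and Wang (2026), henceforth LLW, split a platform's data value into two parts. The sales-revenue effect is what a seller gains when everyone subscribes. The competition-threat effect is what it loses by refusing. LLW argue that governance should be judged by the amount and quality of usable information. Assuming that equilibrium revenue is Lipschitz in this quantity, they bound the threat by a multiple of it.

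We derive the relationship from equilibrium and find that it is not linear. A seller's revenue is flat near its optimal price, so rearranging a mass $t^2$ of customers can move that price by order $t$. Every other customer then pays the new price, and every rival responds to it.

### 1.1. Our Approach and Contributions

Our first contribution is the exact order of both effects in every regular market (Theorem 1).

| Small budget | Largest threat or revenue gain | A seller's gain from acting on the data |
|---|---|---|
| Share $\beta$ of records | $\Theta(\beta^{1/2})$ | $O(\beta)$ |
| Mutual information $I$ | $\Theta(I^{1/3})$ | $O(I^{2/3})$ |
| Local differential privacy $\varepsilon$ | $\Theta(\varepsilon)$ | $O(\varepsilon^2)$ |

The upper bounds allow arbitrary correlated private signals and mixed strategies. One noisy bit, sent to one seller, attains all three rates in every equilibrium. The last column shows that better decisions account for a vanishing share of what limited data can be worth.

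Our second contribution concerns LLW's identification technology and timing, with the equilibrium most favorable to the rejecting seller. Under a loyalty condition, the largest threat is $\kappa\sqrt\beta+O(\beta)$ for an explicit $\kappa$ (Theorem 2). It is attained by identifying consumers to whom the subscribers never sell.

Our third contribution lets consumers choose the data. When all sellers subscribe and share a no-data price, a common privacy cost below that price rules out every equilibrium with little disclosure (Theorem 3). With independent, identically distributed log-concave values, any symmetric pure equilibrium with both disclosure and anonymous sales charges anonymous consumers at least the cartel price.

### 1.2. Literature Review

**Selling data to competitors.** Montes et al. (2019) and LLW price data against the prospect of facing an informed rival. Bounie et al. (2021) show that a broker leaves some consumers unidentified to soften competition. Delbono et al. (2021) find that a list of consumers near one firm is sold to its competitors, which anticipates the kind of records used in Theorem 2. These papers solve particular spatial models. Bergemann et al. (2015) characterize unrestricted monopoly segmentation, and Eilat et al. (2021) and Fallah et al. (2024) impose privacy constraints on a monopolist. We know of no earlier tight rates for oligopoly.

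**The value of a little information.** Radner and Stiglitz (1984) give conditions under which the first unit of information is worthless to a decision maker. De Lara and Gossner (2020) show how that conclusion depends on the problem. Kajii and Morris (1997) prove that a unique correlated equilibrium of a finite game survives small informational perturbations. The idea that second-order private losses have first-order equilibrium effects is due to Akerlof and Yellen (1985), and our upper bounds build on it. The cube root reflects the same meeting of a threshold and a quadratic objective as in Kim and Pollard (1990). The stepwise removal of equilibria in Theorem 2 is in the spirit of Segal (2003).

**Voluntary disclosure.** Ali et al. (2023), Anderson et al. (2023), and Chen and Zhang (2026) study competition when consumers control their data. A jump in disclosure is visible in LLW's symmetric pure Hotelling equilibria. Theorem 3 establishes it for general demand, any number of sellers, and all mixed equilibria.

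**Roadmap.** Section 2 presents the model and Section 3 the main results. Section 4 gives extensions and a counterfactual, and Section 5 concludes. Proofs are in the Appendix.

## 2. Model and the Value of Limited Data

**Operational setting.** A platform with commission rate $\gamma\in[0,1)$ hosts $n\ge2$ zero-cost sellers. All prices lie in $[0,\bar p]$. A unit mass of unit-demand consumers has values $v\in\mathbb R^n$, distributed according to $\mu$ with finite mean. Option $0$ is no purchase, with $v_0=p_0=0$. Let $x_i(v,p)$ indicate that type $v$ chooses option $i$, and set
$$D_i(p)=\int x_i(v,p)\,d\mu,\qquad R_i(p)=p_iD_i(p).$$

**Assumption 1 (Regular market).**

(i) Each difference $v_i-v_k$, $0\le k<i\le n$, has a bounded density.

(ii) Let $X^0=[0,\bar p]^n$, and let $X_i^{m+1}$ be the set of best responses to distributions on $X^m_{-i}$. Then $\bigcap_mX^m$ is a single interior point $p^*$.

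(iii) $D$ is $C^3$ near $p^*$. For distinct sellers $i,k$, the numbers
$$a_i=-\partial_{ii}R_i(p^*),\qquad f_{ik}=\partial_kD_i(p^*),\qquad B_{ik}=\partial_{ik}R_i(p^*)/a_i$$
are positive. With $B_{ii}=0$, we have $b:=\max_i\sum_kB_{ik}<1$.

LLW's Hotelling market is regular when the product valuation exceeds $3/2$ (Appendix EC.3). So is logit demand with a large price ceiling, whose dominance solvability is shown by Milgrom and Roberts (1990). Write $R_i^*=R_i(p^*)$.

**Sequence of events and information.** We consider two kinds of service and allow mixed strategies in both.

A *signal service* draws a profile $s$ of private signals for the subscribers from a distribution that depends on $v$. Sellers then price simultaneously.

An *identification service* reveals type $v$ to all subscribers with probability $q(v)$. As in LLW, sellers first set uniform prices. Subscribers observe these prices and make personalized offers, which replace their uniform prices for identified consumers. We use the standard Bertrand outcome, in which losing subscribers offer zero. Either all sellers subscribe, or all but one seller $u$ do.

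Put $d\nu=q\,d\mu$ and $D_i^\nu=\int x_i\,d\nu$. Let $A(v)=v_u-\max_{k\ne u}v_k$, where $k=0$ is included. Payoffs at the uniform-pricing stage are
$$R_j(p)-p_jD_j^\nu(p)\quad\text{for a subscriber }j,\qquad R_u(p)-p_uD_u^\nu(p)+p_u\,\nu\{A\ge p_u\}\quad\text{for }u.\tag{1}$$
Subscriber $j$ also earns personalized revenue, which does not depend on $p_j$.

**Two sources of data value.** Let $G_i$ be seller $i$'s revenue under universal subscription minus $R_i^*$. Let $T_i$ be $R_i^*$ minus its revenue when it alone refuses. The platform commits to a service for each case. Fees $(1-\gamma)(G_i+T_i)$ make universal subscription an equilibrium and raise platform profit by
$$V=\sum_i\,[G_i+(1-\gamma)T_i].$$
This is LLW's decomposition written for $n$ sellers.

### 2.1. Data Budgets

The *volume* of an identification service is $\int q\,d\mu$, which is LLW's quality-weighted measure. A signal service has volume at most $\beta$ if, for some $q$ with $\int q\,d\mu\le\beta$, it uses a fixed type-independent distribution with probability $1-q(v)$.

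For a signal service, let $P$ be the joint law of $(v,s)$ and $Q$ the product of its marginals. Its *mutual information* is $\mathrm{KL}(P\|Q)$. It is *$\varepsilon$-locally differentially private* if changing $v$ changes the probability of any set of signals by a factor of at most $e^\varepsilon$.

One condition covers all three budgets. Call the service *$(\varepsilon,\beta)$-limited* if
$$|P(O)-Q(O)|\le\varepsilon Q(O)+\beta\quad\text{for every event }O.$$
This is a two-sided version of approximate max-information (Dwork et al. 2015).

### 2.2. Scope and Limitations

The rates describe small budgets. The constant $C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the market and may change between uses. Our constructions require a platform that knows demand and can target types. All consumers stay in the market, so LLW's participation-driven threat is absent. Consumer surplus is measured before privacy costs unless stated otherwise. We obtain a general leading constant only for the threat under identification services.

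## 3. Product-Market Equilibrium

### 3.1. Limited Data: Three Rates

**Theorem 1 (Scale of data value).** *In a regular market:*

*(A) In every equilibrium of an $(\varepsilon,\beta)$-limited signal service, each seller's revenue and consumer surplus are within $C(\varepsilon+\sqrt\beta)$ of their no-data levels. A seller that ignored its signal and charged $p_i^*$ would lose at most $C(\varepsilon^2+\beta)$.*

*(B) For every seller $j$ and all small $t>0$, there are two services that send one bit to $j$ and nothing to anyone else. Each has volume at most $Ct^2$, has mutual information at most $Ct^3$, is $t$-locally differentially private, and admits an equilibrium. In every equilibrium, each seller's revenue falls by at least $t/C$ under the first service and rises by at least $t/C$ under the second. Consumer surplus moves by at least $t/C$ in the opposite direction.*

*(C) Under any equilibrium selection, as the budget tends to zero, the suprema of $T_i$, $G_i$, and $V$ over signal services are $\Theta(\sqrt\beta)$ for volume $\beta$, $\Theta(I^{1/3})$ for mutual information $I$, and $\Theta(\varepsilon)$ for local differential privacy $\varepsilon$.*

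The bit is a fair coin except for consumers within $t$ of switching to or from seller $j$. For them it has a bias of order $t$. Seller $j$ responds with two nearby prices. The bias is arranged so that, at those prices, sellers face more marginal consumers than before, or fewer. All expected prices then fall or rise together.

### 3.2. Asymmetric Access: The Exact Threat

Suppose seller $u$ refuses and the set $J$ of other sellers subscribes. Define
$$\psi=(\mathrm{Id}-B_{JJ})^{-1}B_{Ju},\qquad \rho=B_{uJ}\psi\in(0,1),\qquad m=p_u^*\sum_{j\in J}f_{uj}\psi_j.$$
A unit price cut by $u$ leads its rivals to cut by $\psi$. Their cuts lower $u$'s best response by $\rho$ and its revenue by $m$.

**Assumption 2 (Loyal customers).** For some $\eta>0$, the restriction of $\mu$ to $\{\max_{k\ne u}v_k\ge\eta\}$ gives $A$ a density of at least $\eta$ on $[p_u^*-\eta,p_u^*]$.

Following LLW, select the equilibrium most favorable to $u$, here among all mixed equilibria. Let $T^*(\beta)$ be the supremum of $T_u$ over identification services of volume at most $\beta$.

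**Theorem 2 (Square-root law).** *Under Assumptions 1 and 2, as $\beta\to0$:*

*(A) The largest threat is*
$$T^*(\beta)=\kappa\sqrt\beta+O(\beta),\qquad \kappa=m\sqrt{\frac{2p_u^*}{a_u(1-\rho)}}.$$

*(B) Some service of volume $\beta$ has a pure equilibrium and gives $T_u\ge\kappa\sqrt\beta-C\beta$ in every equilibrium. Under that service, no identified consumer buys from a subscriber.*

Hence $T^*(\beta)/\beta\to\infty$. LLW's conditional bound is correctly derived, but its Lipschitz hypothesis fails once identification probabilities can depend on type. In their regular Hotelling market, $\kappa=1/\sqrt6$.

The most threatening records belong to the rejecting seller's loyal customers. Rivals offer them a price of zero, and a small cut by $u$ is enough to keep them. That cut applies to all of $u$'s customers, so rivals lower their uniform prices too. Each round of cuts makes it worthwhile for $u$ to defend the next group of identified customers.

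### 3.3. Voluntary Disclosure: Tipping

Now all sellers subscribe. Each consumer chooses whether to be identified, at cost $c>0$, without observing the uniform prices. This is LLW's bilateral disclosure game in a general market.

**Theorem 3 (No small-scale disclosure).** *For (A) and (B), suppose the market is regular and $p_i^*=p^\circ$ for all $i$.*

*(A) If $c>p^\circ$, no disclosure and the no-data prices form an equilibrium.*

*(B) There is $\beta_0>0$, independent of $c$, with the following property. For every $c<p^\circ$ an equilibrium exists, and every equilibrium has disclosure mass at least $\beta_0$ and $\max_i\mathbb Ep_i\ge c+\beta_0$.*

*(C) Suppose instead that values are independent, with a common distribution $F$ that has a log-concave density. In every symmetric pure equilibrium with positive disclosure mass and positive anonymous sales, the uniform price is at least the cartel price $\arg\max_{p\le\bar p}p[1-F(p)^n]$.*

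The first consumers to disclose are nearly indifferent between two sellers, and they are the ones who discipline uniform prices. Their departure raises prices by far more than is needed to draw the next group out of anonymity. Disclosure and anonymous prices therefore jump as $c$ falls through $p^\circ$.

## 4. Extensions and Counterfactuals

### 4.1. When a Linear Bound Holds

**Proposition 1 (Untargeted or unsubsidized access).** *In every equilibrium of an identification service with small volume $\beta$ in a regular market:*

*(A) Each seller's revenue is within $C\min\{\sqrt\beta,\sup q\}$ of $R_i^*$.*

*(B) If $n=2$ and the sole subscriber $j$ earns revenue $r_j$, then*
$$T_u\le\frac{p_u^*B_{ju}}{p_j^*}\,(R_j^*-r_j)+C\beta.$$

A linear bound thus holds for random samples, where $q$ is constant. It also holds in duopoly when the subscriber needs no subsidy to accept exclusive access. Square-root identification threats in duopoly rely on the commitment to subsidize that LLW assume in their baseline.

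### 4.2. Paid Consent

**Proposition 2 (No privacy cost deters provision).** *Suppose the market is regular and all sellers subscribe.*

*(A) For all small $t$, some identification service of volume at most $Ct^2$ raises each seller's revenue, and lowers consumer surplus, by at least $t/C$ in every equilibrium.*

*(B) Suppose identification costs a consumer $c$, and the platform can commit to pay consumers it identifies. For every finite $c$, it can obtain consent to such a service and earn a strictly positive net gain without any threat. Consumers lose in aggregate after the payments.*

### 4.3. A Hotelling Counterfactual

Let $v_1=\bar v-x$ and $v_2=\bar v-1+x$, with $x$ uniform on $[0,1]$ and $\bar p=\bar v>3/2$. The no-data price is one.

**Proposition 3 (Finite volume).** *Let $0<\beta\le1/2$ and $p=1+2\sqrt{\beta(1-\beta)}\le\bar v-1/2$. Some bilateral identification service of volume $\beta$ has an equilibrium in which both uniform prices equal $p$.*

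The same expression bounds the anonymous price in LLW's analysis of their segmentation region. For $\bar v\ge1.7$, identifying 1% of consumers raises the price paid by the other 99% by 19.9%. The platform gains at least $0.187$ without using a threat. By comparison, identifying every consumer under LLW's mandatory regime gains it $(1-3\gamma)/4$, threat included. At their commission rate of 15%, that is $0.1375$.

## 5. Conclusion and Managerial Implications

In regular markets, a small amount of well-chosen data is valuable mainly because it moves the prices that other consumers pay.

**First, audit which consumers a service covers.** A random sample has an effect at most proportional to its size. A targeted sample can have an effect proportional to the square root of its size.

**Second, prefer worst-case privacy budgets to average ones.** In order of magnitude, reducing the largest threat tenfold takes a tenfold cut in the differential privacy parameter. It takes a hundredfold cut in volume and a thousandfold cut in mutual information.

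**Third, do not infer safety from limited or compensated disclosure.** A few paid volunteers can raise prices for everyone, and unpaid disclosure can tip. Both findings support LLW's recommendation to monitor anonymous prices.

Leading constants for general signal services, and tipping under dispersed privacy costs, remain open.

## Appendix

### EC.1. Preliminary Results

Write $z=p-p^*$, $z_0=0$, $\bar z=\mathbb Ez$, and $|z|=\max_i|z_i|$. Any best response to $p^*_{-i}$ lies in every $X_i^m$, so $p_i^*$ is the only one. Taylor's theorem gives
$$\partial_iR_i(p)=-a_i[z_i-(Bz)_i]+O(|z|^2),\qquad R_i(p)=R_i^*+p_i^*\sum_{k\ne i}f_{ik}z_k+O(|z|^2).\tag{2}$$
By Assumption 1(i), $D$ is Lipschitz. Consumer surplus at uniform prices has gradient $-D$. We also use $(\mathrm{Id}-B)^{-1}=\sum_{l\ge0}B^l\ge\mathrm{Id}$ entrywise. Games with compact metric action sets and continuous payoffs have mixed equilibria (Glicksberg 1952).

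**Lemma EC.1 (Nearly optimal prices).** *Let $p$ be a random price vector, possibly correlated across sellers.*

*(A) Suppose that, for each $i$ and each measurable $\varphi:[0,\bar p]\to[0,\bar p]$,*
$$\mathbb E[R_i(\varphi(p_i),p_{-i})-R_i(p)]\le\varepsilon\,\mathbb E|\varphi(p_i)-p_i|+\beta.\tag{3}$$
*Then $\mathbb E|z|^2\le C(\varepsilon^2+\beta)$.*

*(B) If (3) holds conditionally on $p_i$ almost surely, then $|z|\le C(\varepsilon+\sqrt\beta)$ almost surely.*

*(C) For small $r$ and $\beta$, any price that is $\beta$-optimal for $R_i$ against a belief on $\{|z_{-i}|\le r\}$ satisfies $|z_i|\le\frac{1+b}2r+C\sqrt\beta$.*

*Proof.* Prices are bounded, so we may assume that $\varepsilon$ and $\beta$ are small.

*Step 1: localization.* The sets $X^m$ are compact and decreasing. We show by induction that $p$ leaves any fixed neighborhood of $X^m$ with probability $O(\beta)$ in case (A), and with probability zero in case (B). The case $m=0$ is trivial.

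Fix an open $U_i\supset X_i^{m+1}$. There is $\eta>0$ such that every price outside $U_i$ has regret at least $\eta$ against every belief that puts mass at most $\eta$ outside the $\eta$-neighborhood of $X^m_{-i}$. Otherwise, taking limits would give a best response outside $U_i$ to a belief on $X^m_{-i}$.

Let $E$ be the event that $p_i$ has regret at least $\eta$ against the conditional law of $p_{-i}$. Switching to a measurable best response on $E$ gives $\eta\Pr(E)\le\varepsilon\bar p\Pr(E)+\beta$. So $\Pr(E)=O(\beta)$. By the induction hypothesis and Markov's inequality, the conditional law violates the mass condition with probability $O(\beta)$. In case (B), both probabilities are zero. This completes the induction.

Any cube $U=\{|z|\le r\}$ is a neighborhood of some $X^m$, so the conclusion applies to $U$.

*Step 2: the rate.* Put $\alpha=(1-b)/2$ and $\varphi(p_i)=p_i-\alpha z_i$. On $U$, (2) shows that this deviation gains
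$$a_i\alpha\big[(1-\alpha/2)z_i^2-z_i(Bz)_i\big]+O(r|z|^2).$$
For (A), let $L^2=\max_i\mathbb E[z_i^2\mathbf 1_U]$ and take a maximizing $i$. Cauchy–Schwarz gives $\mathbb E[z_i(Bz)_i\mathbf 1_U]\le bL^2$. For a small fixed $r$, (3) and Step 1 then give $L^2/C\le\varepsilon L+C\beta$, which proves (A).

For (B), let $L=\max_i\operatorname{ess\,sup}|z_i|$. Conditioning on values of $|z_i|$ that approach $L$ gives the same inequality.

*Step 3: part (C).* Fix an interval around $p_i^*$ on which $\partial_{ii}R_i\le-a_i/2$ whenever rivals price near $p^*$. For small $r$, prices outside this interval are suboptimal by a fixed margin. Inside it, (2) places the maximizer in $|z_i|\le\frac{1+b}2r$. Strong concavity gives the claim. ∎

Let $e_k=v_k-p_k^*$, with $e_0=0$. In the next lemma, options are ranked by $e_k$.

**Lemma EC.2 (Marginal consumers).** *The mass of types with three options within $t$ of the best is $O(t^2)$. There are numbers $f_{ik}=f_{ki}\ge0$ for all distinct options, extending those of Assumption 1, such that for $-t\le x<y\le t$,*
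$$\mu\{i,k\text{ are the two best options},\ e_i-e_k\in(x,y]\}=f_{ik}(y-x)+O(t^2).$$

*Proof.* The function $S_i(h)=\mu\{e_i-e_k>h_k\text{ for all }k\ne i\}$ equals $D_i$ under the invertible substitution $h_k=z_i-z_k$. It is therefore $C^2$ near zero.

Its mixed second difference in coordinates $k,l$, with step $t$, is the mass of types who rank $i$ first and have both $k$ and $l$ within $t$. That mass is $O(t^2)$. First differences then give the formula for $x\ge0$, with $f_{ik}=-\partial_kS_i(0)$.

The Jacobian of $D$ is symmetric because $-D$ is a gradient. So $f_{ik}=f_{ki}$ for sellers, and $f_{i0}=-\sum_{l=1}^n\partial_lD_i=\partial_iD_0=f_{0i}$. Exchanging $i$ and $k$ covers negative $x$. ∎

**Lemma EC.3 (Identification services).** *Fix a large $K_0$, let the volume $\beta$ be small, and put $Z=\{|z|\le K_0\sqrt\beta\}$.*

*(A) Equilibrium prices lie in $Z$ and satisfy $|z|\le C\sup q$. Every best response to a belief on $Z$ satisfies $|z_i|\le K_0\sqrt\beta$.*

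*(B) Suppose prices are independent and lie in $Z$, and subscribers play best responses. Then each subscriber $j$'s price and each seller $i$'s revenue $r_i$ satisfy*
$$z_j\ge(B\bar z)_j-C\beta\quad\text{almost surely},\tag{4}$$
$$r_i-R_i^*=p_i^*\sum_{k\ne i}f_{ik}\bar z_k+O(\beta).\tag{5}$$

*Proof.* The payoffs (1) differ from $R_i$ by at most $\bar p\beta$. The difference is also $(C\sup q)$-Lipschitz in the seller's own price. Lemma EC.1(B) and (C) give (A).

Raising $p_j$ by $h$ raises $p_jD_j^\nu$ by at most $h\beta$. Optimality therefore requires $\mathbb E[\partial_jR_j\mid p_j]\le\beta$. Now (2) gives (4) and (5). ∎

### EC.2. Proofs of Main Results

**Proof of Theorem 1.**

*(A)* Integrating over level sets shows that $|\mathbb E_Pf-\mathbb E_Qf|\le\varepsilon\mathbb E_Qf+\bar p\beta$ whenever $0\le f\le\bar p$. Averaging over sellers' randomization extends this to functions of $(v,p)$.

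Let $\Delta(v,p)$ be the change in seller $i$'s revenue from replacing $p_i$ with $\varphi(p_i)$. In equilibrium, $\mathbb E_P\Delta\le0$. Applying the inequality to $\Delta^+$ and $\Delta^-$ gives
$$\mathbb E_Q\Delta\le\varepsilon\,\mathbb E_Q|\Delta|+2\bar p\beta.$$
Under $Q$, prices are independent of $v$. Hence $\mathbb E_Q\Delta$ is the left side of (3). Since $x_i$ is monotone in $p_i$ and $D$ is Lipschitz, $\mathbb E_Q|\Delta|\le C\mathbb E|\varphi(p_i)-p_i|$. Lemma EC.1(A) gives $\mathbb E|z|^2\le C(\varepsilon^2+\beta)$.

Revenue is within $\bar p(\varepsilon+\beta)$ of $\mathbb ER_i(p)$, which is within $C\mathbb E|z|$ of $R_i^*$. Each consumer's surplus changes by at most $|z|$.

Finally, $R_i(p)-R_i(p_i^*,p_{-i})\le C|z|^2$, by (2) near $p^*$ and by boundedness elsewhere. Taking $\varphi\equiv p_i^*$ gives
$$-\mathbb E_P\Delta\le C(\mathbb E|z|^2+\varepsilon\mathbb E|z|+\beta)\le C(\varepsilon^2+\beta).$$

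*(B) Construction.* Let $w(v)=e_j-\max_{k\ne j}e_k$. For $\tau\in\{-1,1\}$ and a small constant $\theta\le1/4$, define
$$g(v)=\theta(t+\tau w)\,\mathbf 1\{|w|\le t\}\in[0,2\theta t].$$
With probability $g(v)$, send $s=1$. Otherwise send a fair sign. Thus $\Pr(s\mid v)=(1+sg)/2$.

The window $\{|w|\le t\}$ has mass $O(t)$. Volume is therefore at most $\int g\,d\mu=O(t^2)$. Mutual information is at most the average divergence from a fair sign, which is at most $\int g^2d\mu=O(t^3)$. Likelihood ratios are at most $(1-2\theta t)^{-1}\le e^t$. Signals are finite and payoffs continuous, so an equilibrium exists.

*Payoffs.* Put $H_i(p)=\int gx_i\,d\mu$. Seller $i$'s revenue is $\mathbb E[R_i(p)+sp_iH_i(p)]$, where from now on expectations treat $s$ as a fair sign. The term $p_iH_i$ is $C\theta t$-Lipschitz in $p_i$, with $C$ independent of $\theta$. By Lemma EC.1(B), we can fix $\theta$ so that $|z|\le t/4$ in every equilibrium.

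Apart from a mass $O(t^2)$, a type in the window has only $j$ and one other option $k$ within $3t$ of the best. When $|z|\le t/2$, she chooses $j$ if $w>z_j-z_k$ and $k$ otherwise. Let $\Gamma(x)=\int_x^t\theta(t+\tau w)\,dw$. As a function of $w$, $g$ has total variation $O(t)$. Lemma EC.2 therefore gives
$$H_j=\sum_{k\ne j}f_{jk}\Gamma(z_j-z_k)+O(t^3),\qquad H_k=f_{jk}[\Gamma(-t)-\Gamma(z_j-z_k)]+O(t^3).\tag{6}$$
Sums over $k\ne j$ include $k=0$.

*Equilibrium.* By (2) and (6), each seller's expected payoff on $|z_i|\le t/2$ is a quadratic with bounded second derivative, plus an error $O(t^3)$. For seller $j$ this holds for each $s$. Equilibrium prices lie in the middle half of that interval. Deviations of size $t^{3/2}$ then show that the quadratic has slope $O(t^{3/2})$ at those prices.

Let $y_s=\mathbb E[z_j\mid s]$ and $h=(y_1-y_{-1})/2$. Averaging the slope conditions gives, up to $O(t^{3/2})$,
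$$a_j[y_s-(B\bar z)_j]=-s\theta p_j^*\sum_{k\ne j}f_{jk}[t+\tau(y_s-\bar z_k)],$$
$$a_k[\bar z_k-(B\bar z)_k]=-\tau\theta p_k^*f_{jk}h\qquad\text{for sellers }k\ne j.$$
Half the difference and half the sum of seller $j$'s two conditions are
$$a_jh=-\theta p_j^*\sum_{k\ne j}f_{jk}[t+\tau(\bar z_j-\bar z_k)],\qquad a_j[\bar z_j-(B\bar z)_j]=-\tau\theta p_j^*h\sum_{k\ne j}f_{jk}.$$
Since $|\bar z_j-\bar z_k|\le t/2$, we have $-h\ge t/C$. Every coordinate of $\tau(\mathrm{Id}-B)\bar z$ is thus at least $t/C$, and so is every coordinate of $\tau\bar z$.

Revenue changes by $p_i^*\sum_{k\ne i}f_{ik}\bar z_k+O(t^2)$, and consumer surplus by $-\sum_iD_i(p^*)\bar z_i+O(t^2)$. The choices $\tau=-1$ and $\tau=1$ give the two services.

*(C)* If volume is at most $\beta$, both $P$ and $Q$ are within total variation $\beta$ of the law of $(v,s)$ under the type-independent distribution. The service is then $(0,2\beta)$-limited. An $\varepsilon$-locally differentially private service is $(e^\varepsilon-1,0)$-limited.

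If mutual information is at most $I\le1$, the Hellinger bound gives $|\sqrt{P(O)}-\sqrt{Q(O)}|\le\sqrt I$. Hence
$$|P(O)-Q(O)|\le2\sqrt{I\,Q(O)}+I\le I^{1/3}Q(O)+2I^{2/3}.$$
Part (A) now gives all the upper bounds. For the lower bounds, apply (B) with $t$ a small multiple of $\sqrt\beta$, $I^{1/3}$, or $\varepsilon$. Use $\tau=1$ when everyone subscribes. Use $\tau=-1$ and some $j\ne i$ when $i$ refuses. ∎

**Proof of Theorem 2.** Write $y=-z_u$ for $u$'s price cut, and set
$$N(y)=\nu\{A\ge p_u^*-y\},\qquad\lambda=2p_u^*/a_u,\qquad Y=\sqrt{\lambda\beta/(1-\rho)}.$$
Then $mY=\kappa\sqrt\beta$. Lemma EC.3 applies to any service of volume at most $\beta$. Take $K_0$ with $Y\le K_0\sqrt\beta$. Below, $K$ is a large constant. In the estimates used to choose $K$, the constant $C$ is independent of $K$ once $\beta$ is small.

*Upper bound.* Fix any service of volume at most $\beta$. The function $N$ is continuous, so we can let $y_0$ maximize
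$$\lambda N(y)-(1-\rho)y^2+K\beta y\quad\text{on }[0,K_0\sqrt\beta].$$
Comparison with $y=0$ gives $y_0\le Y+K\beta/(1-\rho)$.

Restrict all prices to $Z$, restrict $u$ further to $y\le y_0$, and take an equilibrium of this restricted game. By Lemma EC.3(A), subscribers are playing unrestricted best responses. Averaging (4) gives
$$\bar z_J\ge\psi\bar z_u-C\beta\ge-\psi y_0-C\beta.\tag{7}$$

Suppose $u$ moves from $y_0$ to $y\in(y_0,K_0\sqrt\beta]$. The three terms of its payoff in (1) change as follows.

- By (2) and (7), the first has derivative at most $-a_u(y-\rho y_0)+C\beta\le-a_u(1-\rho)y+C\beta$. It changes by at most $-\frac{a_u}2(1-\rho)(y^2-y_0^2)+C\beta(y-y_0)$.
- The second rises by at most $\beta(y-y_0)$.
- The third rises by at most $p_u^*[N(y)-N(y_0)]$. By the choice of $y_0$, this is at most $\frac{a_u}2[(1-\rho)(y^2-y_0^2)-K\beta(y-y_0)]$.

For large $K$, the sum is negative. Together with Lemma EC.3(A), this shows that the restricted equilibrium is an equilibrium of the full game. By (5) and (7), it has $T_u\le my_0+C\beta\le\kappa\sqrt\beta+O(\beta)$. The equilibrium most favorable to $u$ has a weakly smaller threat.

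*Lower bound.* Let $Y_1>0$ solve $(1-\rho)Y_1^2+K\beta Y_1=\lambda\beta$, so that $Y_1=Y-O(\beta)$. Identify only types with $\max_{k\ne u}v_k\ge\eta$ and $A\in[p_u^*-Y_1,p_u^*]$. Choose their probabilities so that
$$\lambda N(y)=(1-\rho)y^2+K\beta y\qquad(0\le y\le Y_1).$$
The required density is $O(\sqrt\beta)$, so Assumption 2 makes this feasible. The volume is $\beta$.

At uniform prices near $p^*$, all these types prefer $u$ by a fixed margin. Hence $D_j^\nu=0$ for subscribers and $D_u^\nu=\beta$ there. In any equilibrium, the subscribers' first-order conditions give $\bar z_J=-\psi\bar y+O(\beta)$, where $\bar y=\mathbb Ey$. Within $Z$, the right derivative of $u$'s payoff in $y$, divided by $a_u$, is therefore within $C\beta$ of
$$\rho\bar y-y\quad\text{for }y<0,\qquad\qquad\rho(\bar y-y)+K\beta/2\quad\text{for }0\le y<Y_1.$$

Let $\underline y\le\bar y$ be the lowest point in the support of $y$. By continuity it is a best response.

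- If $0\le\underline y<Y_1$, the right derivative at $\underline y$ is positive for large $K$, a contradiction.
- If $\underline y<0$, optimality requires $(1-\rho)|\underline y|\le C\beta$. The scaled derivative is then at least $-C\beta$ on $[\underline y,0]$ and at least $(K/4-C)\beta$ on $[0,K\beta/4]$. For large $K$, moving to $K\beta/4$ is profitable, again a contradiction.

Thus $y\ge Y_1$ almost surely, and identified consumers buy from $u$. By (5), $T_u=m\bar y+O(\beta)\ge\kappa\sqrt\beta-O(\beta)$.

On $Z$, each payoff in (1) is $R_i$ plus a continuous function of the seller's own price, and $\partial_{ik}R_i>0$ for $k\ne i$. A continuous supermodular game on a cube has a pure equilibrium (Topkis 1979). By Lemma EC.3(A), it is an equilibrium of the full game. ∎

**Proof of Theorem 3.** Let $v_{(1)}\ge v_{(2)}$ be a consumer's two highest product values, and let $d=v_{(1)}-v_{(2)}$. Disclosure yields $\max\{0,v_{(2)},v_{(1)}-\bar p\}-c$. Anonymity yields
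$$U(v)=\mathbb E\max_{0\le k\le n}(v_k-p_k)\ge\max\{0,v_{(1)}-\bar p\}.$$
So disclosure is optimal exactly when $v_{(2)}-c\ge U(v)$, and strictly optimal when the inequality is strict.

*(A)* At the no-data prices, $v_{(2)}-c<v_{(1)}-p^\circ\le U(v)$.

*(B) Existence.* Treat consumers as one player who chooses $q$ to maximize their total utility. The set $\{0\le q\le1\}\subset L^\infty(\mu)$ is convex and weak-* compact. The map $p\mapsto x_i(\cdot,p)$ is continuous into $L^1(\mu)$. Payoffs are therefore jointly continuous in $q$ and the mixed prices, and they are affine in each player's own strategy. The Kakutani–Fan–Glicksberg theorem gives an equilibrium.

Now fix any equilibrium, with disclosure mass $\beta$. Put $\xi=p^\circ-c>0$ and $M=\max_i\bar z_i$. Since $U(v)\ge\max\{0,v_{(1)}-p^\circ-M\}$, every discloser satisfies
$$v_{(2)}\ge p^\circ-\xi,\qquad d\le\xi+M.\tag{8}$$
We show that $\beta$ cannot be small. No constant below depends on $c$.

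*Step 1: little disclosure requires nearly unchanged prices.* Suppose $\beta$ is small. Averaging (4) gives $\bar z\ge-C\beta$. Applying (4) twice more gives, almost surely,
$$z_i\ge\zeta:=b_0M^+-C\beta\quad\text{for all }i,\qquad b_0=\min_{i\ne k}B_{ik}^2.$$
Every type with $v_{(2)}>p^\circ$ and $d<\xi+\zeta$ then strictly prefers to disclose. By Lemma EC.2, $\mu\{v_{(2)}>p^\circ,\ d<x\}\ge x/C$ for small $x$. It follows that $\xi+b_0M^+\le C\beta$, and in particular $\beta>0$.

Combining this with $z_i\ge-C\beta$ and $|z|\le C\sqrt\beta$ gives
$$\mathbb E|z|\le C\beta,\qquad\mathbb E|z|^2\le C\beta^{3/2}.$$
By (8), every discloser has $d\le C\beta$.

*Step 2: some seller gains by raising its price.* Put $\delta=\beta^{3/4}$. The event $E=\{|z|\ge\delta/2\}$ has probability $O(\beta^{1/4})$.

Let seller $i$ deviate to $p^\circ+\delta$. By (2), $\mathbb ER_i$ falls by at most $C(\mathbb E|z|^2+\delta^2)=O(\beta^{3/2})$. Off $E$, no discloser would choose $i$ at the resulting uniform prices, because some rival's product is worth at least $v_i-C\beta$ to her. After the deviation, therefore, $\mathbb ED_i^\nu=O(\beta^{5/4})$. By (1), equilibrium requires $\mathbb E[p_iD_i^\nu(p)]=O(\beta^{5/4})$. Summing over sellers gives
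$$\mathbb E\sum_{i=1}^nD_i^\nu(p)=O(\beta^{5/4}).$$

Off $E$, however, every discloser with $v_{(1)}\ge p^\circ+\delta$ would choose some seller at the equilibrium uniform prices. By (8), the remaining disclosers have three options within $2\delta$ of the best, so their mass is $O(\beta^{3/2})$. The same sum is thus at least $(\beta-C\beta^{3/2})(1-C\beta^{1/4})$. This is a contradiction for small $\beta$.

Hence $\beta$ exceeds a positive constant in every equilibrium. Since $d$ has a bounded density, (8) gives $\beta\le C(\xi+M)=C(\max_i\mathbb Ep_i-c)$. Both claims hold for a small enough $\beta_0$.

*(C)* Let $p$ be the uniform price. The claim is trivial if $p=\bar p$. Disclosers have $d\le p-c$, so positive disclosure mass implies $p>c$.

Seller $i$'s anonymous buyers are the types with $v_i\ge p$ and $v_k<v_i-p+c$ for every rival $k$. After a small increase to $p'$, it loses only those with $v_i<p'$. Its anonymous demand is then
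$$W(p')=\int_{p'}^\infty F(x-p+c)^{n-1}\,dF(x).$$
Writing $F'$ for the right derivative, optimality requires $0<W(p)\le pF'(p)F(c)^{n-1}$.

The function $F$ is log-concave and $c<p$, so $F(x-p+c)/F(c)\ge F(x)/F(p)$ for $x\ge p$. Substituting gives
$$1-F(p)^n\le npF'(p)F(p)^{n-1}.$$
Cartel revenue thus has a nonpositive right derivative at $p$. It is positive at $p$ and strictly log-concave where positive, because $1-F^n$ is the survival function of the log-concave density $nF^{n-1}F'$. Its maximizer is therefore at most $p$. ∎

**Proof of Proposition 1.** Part (A) follows from Lemma EC.3 and $\beta\le\sup q$. For (B), (4) and (5) give
$$T_u\le-p_u^*f_{uj}B_{ju}\bar z_u+C\beta,\qquad R_j^*-r_j=-p_j^*f_{ju}\bar z_u+O(\beta).$$
Eliminate $\bar z_u$ using $f_{uj}=f_{ju}$. ∎

**Proof of Proposition 2.** (A) Take $q=\theta t\,\mathbf 1\{|w|\le t\}$, with $w$ as in the proof of Theorem 1. For small $\theta$, Lemma EC.3(A) gives $|z|\le t/4$. Now $D_i^\nu$ equals $H_i$ in (6) with $\tau=0$. The same slope argument, applied to (1), gives up to $O(t^{3/2})$
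$$a_j[\bar z_j-(B\bar z)_j]=\theta tp_j^*\sum_{k\ne j}f_{jk},\qquad a_k[\bar z_k-(B\bar z)_k]=\theta tp_k^*f_{jk}.$$
So $\bar z_i\ge t/C$ for every $i$, and (5) gives the revenue claim. Identified consumers have mass $O(t^2)$, so consumer surplus changes by $-\sum_iD_i(p^*)\bar z_i+O(t^2)$.

(B) Identification lowers purchase surplus by at most $\bar p$. A payment of $c+2\bar p$ upon identification makes consent strictly optimal for every type with $q>0$. The payments total at most $C(c+2\bar p)t^2$. If the platform withdraws the service after any refusal, it gains $\sum_iG_i\ge t/C$ before payments. For small $t$, the payments are below both this gain and the consumers' loss. ∎

**Proof of Proposition 3.** Put $M=(1-\beta)/2$. Since $(p-1)^2=4\beta(1-\beta)$, the line $(y-\beta)/2$ is tangent to the convex curve $My/(p-y)$ at $y_0=\beta+\sqrt{\beta(1-\beta)}\le1$. Let $L(y)$ follow the curve on $[0,y_0]$ and the line on $[y_0,1]$.

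On each side of the market, leave anonymous a mass $L(y)$ of the consumers with $|v_1-v_2|\le y$. This is feasible because $0\le L'\le1/2$, and it has volume $\beta$. At price $p$, each seller earns $pM$ from anonymous consumers.

Convexity gives $My/p\le L(y)\le My/(p-y)$. A cut of $y\le1$ earns $(p-y)(M+L(y))\le pM$. A deeper cut earns at most $2M(p-1)\le pM$. An increase of $y\le1$ earns at most $(p+y)(M-L(y))\le pM$, and a larger increase earns nothing. ∎

### EC.3. Verification of Examples

**The Hotelling market.** Assumption 1(i) is immediate. Demand is
$$D_1=\max\{0,\min\{1,\ \bar v-p_1,\ (1+p_2-p_1)/2\}\}.$$
If $p_1>\max\{(1+p_2)/2,\ p_2-1\}$ and demand is positive, then demand is below $p_1/2$ and has slope at most $-1/2$. Revenue is strictly decreasing there. Since positive revenue is always available, the upper bounds of the sets $X^m$ fall to one.

Once these bounds are below $\bar v-1/2$, the market is covered and revenue increases for $p_1<(1+p_2)/2$. The lower bounds then rise to one, which proves (ii).

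Near $(1,1)$ demand is linear, with $a_i=1$ and $f_{12}=B_{12}=B_{21}=1/2$. Hence $\psi=1/2$, $\rho=m=1/4$, and $\kappa=1/\sqrt6$. Assumption 2 holds with $\eta=1/2$.

**An equilibrium for Theorem 3(C).** Take two independent values uniform on $[0,1]$, with $\bar p=1$ and $c=0.4$. Suppose consumers expect the price $0.6$ and the rival charges it. Anonymous demand at price $p$ is $0.72-p$ on $[0,0.4]$ and $0.48-0.4p$ on $[0.4,0.6]$. Above $0.6$ it is at most $[0.64-(p-0.2)^2]/2$. Revenue is maximized at $0.6$, so this is an equilibrium. The cartel price is $1/\sqrt3\approx0.577$.
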